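\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,braket,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\allowdisplaybreaks

\title{Message-dependent Allocation and a Harmonic Singleton Bound for Entanglement-assisted Classical Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Space-sharing attains the entropic Singleton bound for entanglement-assisted classical coding (EACC) at special channel dimensions $q$, which can be exponential in the length $n$. We determine the largest size of an EACC code to within a factor $O(n)$ for every $q\geq n^4$, every distance, and every number $c\leq n$ of shared pairs. The answer is a new Singleton bound, valid for all $q$, in which a harmonic mean replaces the geometric mean of the entropic bound. The two bounds can differ by a factor exponential in $n$. The codes that approach the new bound let the message decide which positions receive the entanglement. This freedom is necessary: for some parameters, all space-sharing codes and all stabilizer codes are exponentially smaller than optimal. For relative distance bounded away from $0$ and $1$ and sufficiently large $c\leq n/10$, we also show that the entropic bound is achievable to within one dit from $q=(\Theta(c/\ln c))^{n/(2c)}$ onward, and from no smaller threshold.
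\end{abstract}

\section{Introduction}
An $[n,k,d;c]_q$ entanglement-assisted classical communication (EACC) code \cite{PG} stores one of $q^k$ classical messages in $n$ qudits of dimension $q$. The encoder and decoder share $c$ maximally entangled qudit pairs, and the message must be recovered without error from any $t=n-d+1$ of the $n$ qudits. Such a code obeys the entropic Singleton bound \cite{MW,PG},
\begin{align}\label{eq:entropic}
 k\leq (1+c/n)\,t .
\end{align}
Building on an observation of Sun and Jafar \cite{SJ}, Yao, Prasad, Grassl, Jafar and Sun \cite{YPGJS} attain \eqref{eq:entropic} by space-sharing when $q=\bar q^{\,n/\gcd(n,c)}$ for a prime power $\bar q\geq n$. They also approach it as $q\to\infty$ with $n$ fixed, and they ask what can be done with smaller $q$. Bounds at a fixed alphabet have recently been obtained for quantum messages and linear stabilizer codes \cite{BWK}. Here we consider classical messages and arbitrary encoders, and we ask how many messages can be sent when $q$ is given.

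Space-sharing gives each position a pair of Schmidt rank $q^{c/n}$. When this number lies strictly between integers $a$ and $a+1$, one can give rank $a+1$ to some positions and rank $a$ to the others, but the erasures may then hit exactly the better-supplied positions. We show that part of the resulting loss can be recovered and that the rest cannot. The gain from entanglement is at most the \emph{harmonic} mean, over the erasure patterns, of the surviving Schmidt rank, up to a rounding factor below $2$ (Theorem~\ref{thm:converse}). Bound \eqref{eq:entropic} corresponds to the geometric mean, and a fixed allocation yields the minimum. The harmonic bound is achievable to within a factor $O(n)$ whenever $q\geq n^4$ (Theorem~\ref{thm:achieve}). For a fixed Schmidt rank of the form $a^{n-b}(a+1)^b$, it is achievable to within a factor $1+o(1)$ as $q\to\infty$ (Theorem~\ref{thm:limit}).

For instance, let $n$ be even and let $q\geq n^4$ be a power of $2$. Suppose that $n/2$ ebits are shared and $n/2$ qudits are erased. Bound \eqref{eq:entropic} allows the entanglement to add $n/4$ bits to the message. With a fixed allocation, or with a stabilizer code, it adds nothing (Theorem~\ref{thm:fixed}). With an optimal code it adds
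\begin{align}\label{eq:half}
 n\log_2(4-2\sqrt2)+O(\log n)\approx 0.2284\,n \text{ bits}.
\end{align}
Finally, in the parameter range stated in the abstract, Theorem~\ref{thm:threshold} locates the dimension beyond which \eqref{eq:entropic} is achievable to within one dit.

\section{Problem Formulation}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\binom{[n]}{t}$ for the family of its $t$-element subsets. The indicator function is $\mathbb I(\cdot)$. For a string $x$ and a set $S$ of coordinates, $x_S$ is the restriction of $x$ to $S$, and $\mathcal C|_S=\{x_S\colon x\in\mathcal C\}$ for a set $\mathcal C$ of strings. A maximally entangled state of Schmidt rank $D$ is denoted by $\Phi_D$, and an ebit is $\Phi_2$. A dit is a $q$-ary symbol. Constants in $O(\cdot)$ are absolute unless stated otherwise.

Throughout, $1\leq d\leq n$, $t=n-d+1$ and $q\geq2$. The erased set is $\E\in\binom{[n]}{d-1}$ and the surviving set is $S=[n]\setminus\E$. The symbols $\Av_\E$ and $\Av_S$ denote uniform averages over these sets.

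\subsection{Entanglement-assisted Classical Communication}
We use the model of \cite{YPGJS} and allow any Schmidt rank. Alice and Bob share $\Phi_D$ on systems $A$ and $B$, so $c$ qudit pairs correspond to $D=q^c$. For each message $m\in\mathcal M$, Alice applies an arbitrary quantum channel from $A$ to $n$ qudits $Q_1\cdots Q_n$. Let $\sigma^m$ be the resulting state on $Q_1\cdots Q_nB$, and let $\sigma^m_\E$ be its marginal on $Q_SB$. For each $\E$, some measurement on $Q_SB$ must return $m$ with probability one. The largest possible $|\mathcal M|$ is denoted by $M_q(n,d,D)$.

Perfectly distinguishable states have orthogonal supports. Hence every code satisfies
\begin{align}\label{eq:packing}
 \sum_{m\in\mathcal M}\rank\sigma^m_\E\leq q^tD\qquad\text{for every }\E .
\end{align}

We use superdense coding \cite{BW} in the following form (see also \cite{WCSG}). If $e\leq u$, then $\Phi_e$ and one transmitted $u$-dimensional system carry one of $ue$ symbols. Indeed, by isometries on her half, Alice can prepare the orthonormal states $e^{-1/2}\sum_{x=0}^{e-1}\omega^{zx}\ket{x+y \bmod u}\ket{x}$ for $y\in\mathbb Z_u$ and $z\in\mathbb Z_e$, where $\omega$ is a primitive $e$-th root of unity.

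\subsection{The Harmonic Gain}
Call an integer \emph{balanced} if it equals $a^{n-b}(a+1)^b$ with integers $a\geq1$ and $0\leq b\leq n-1$. Consecutive balanced integers have ratio at most $2$. Given $D$, let $\bar D=a^{n-b}(a+1)^b$ be the largest balanced integer not exceeding $D$. Then $a=\lfloor D^{1/n}\rfloor$ and $D<2\bar D$. For $T\subseteq[n]$ put
\begin{align}
 e_i(T)=a+\mathbb I(i\in T).
\end{align}
Fix any $T\in\binom{[n]}{b}$ and define
\begin{align}\label{eq:G}
 \mu(D)=\Av_\E\prod_{i\in\E}e_i(T),\qquad G(D)=\frac{D}{\mu(D)} .
\end{align}
For balanced $D$, the gain $G(D)$ is the harmonic mean of $\prod_{i\in S}e_i(T)$:
\begin{align}\label{eq:harmonic}
 \frac1{G(D)}=\Av_S\prod_{i\in S}\frac1{e_i(T)}
 =\sum_x\frac{\binom bx\binom{n-b}{t-x}}{\binom nt\,a^{t-x}(a+1)^x}.
\end{align}
By symmetry, the same average results if $S$ is fixed and $T$ is uniform in $\binom{[n]}b$. The function $\mu$ is nondecreasing, and the geometric mean of $\prod_{i\in S}e_i(T)$ is $\bar D^{t/n}$. Therefore
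\begin{align}\label{eq:Gprops}
 G(D)\leq\frac D{D'}\,G(D')\ \ (D'\leq D),\qquad G(D)\leq 2D^{t/n}.
\end{align}
In this notation, \eqref{eq:entropic} reads $|\mathcal M|\leq q^tD^{t/n}$.

\section{The Harmonic Singleton Bound}
\begin{theorem}\label{thm:converse}
For all $n$, $d$, $q$ and $D$,
\begin{align}\label{eq:main}
 M_q(n,d,D)\leq q^t\,G(D).
\end{align}
\end{theorem}
We bound the ranks in \eqref{eq:packing} from below by the sizes of the coordinate projections of a finite set. We begin with the inequality for sets.

\subsection{Projections of a finite set}
A simplicial complex is $n$-colorable if its vertices can be colored with $n$ colors so that no face repeats a color. Let $f_l$ be its number of faces with $l$ vertices. Let $f^*_l$ be the number of $l$-cliques in a complete $n$-partite graph whose part sizes, possibly zero, differ by at most one. The colored Kruskal--Katona theorem of Frankl, F\"uredi and Kalai \cite{FFK} (see also \cite[Thm.~3.7]{Froh}) gives, for an $n$-colorable complex and $l\geq1$,
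\begin{align}\label{eq:FFK}
 f_l\leq f_l^*\quad\Longrightarrow\quad f_{l+1}\leq f^*_{l+1}.
\end{align}
The case $f_l=f_l^*>0$ is their theorem for a canonical representation with one term. The case $f_l<f_l^*$ reduces to it by adding disjoint simplices on $l$ vertices, and the case $f^*_l=0$ is trivial.

\begin{lemma}\label{lem:proj}
If $\mathcal C\subset\mathbb Z_{\geq0}^n$ has $D$ elements, then $\Av_\E\big|\mathcal C|_\E\big|\geq\mu(D)$.
\end{lemma}
The cases $|\E|=n-1$ and $|\E|=1$ are contained in \cite{BL,LR}.

\begin{proof}
We first apply the usual compression. For a direction $i$, replace the intersection of $\mathcal C$ with each line in that direction by an initial segment of the same size. If $i\notin\E$, the set $\mathcal C|_\E$ is unchanged. If $i\in\E$, each line of $\mathcal C|_\E$ in direction $i$ is the union of the lines of $\mathcal C$ above it. After compression, its size is the largest of their sizes, so it has not grown. Every nontrivial compression lowers the sum of all coordinates of all points. We may therefore assume that $\mathcal C$ is closed under decreasing coordinates.

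The sets $\{(i,x_i)\colon x_i\neq0\}$, $x\in\mathcal C$, now form an $n$-colorable complex. Moreover, $\big|\mathcal C|_\E\big|$ is the number of points of $\mathcal C$ supported in $\E$. Hence
\begin{align}
 \Av_\E\big|\mathcal C|_\E\big|=\sum_l g_lf_l,\qquad g_l=\binom{d-1}{l}\Big/\binom nl ,
\end{align}
where $g_0\geq\dots\geq g_n\geq g_{n+1}:=0$. The box $\prod_i\{0,\dots,e_i(T)-1\}$ corresponds to the complete $n$-partite graph with parts of sizes $e_i(T)-1\in\{a-1,a\}$. For this graph, $\sum_lf_l^*=\bar D$ and $\sum_lg_lf^*_l=\mu(D)$.

Let $l_0\leq n+1$ be the least $l\geq1$ with $f_l\leq f^*_l$. Then $f_l\geq f_l^*$ for $l<l_0$, and \eqref{eq:FFK} gives $f_l\leq f^*_l$ for $l\geq l_0$. Thus $(g_l-g_{l_0})(f_l-f_l^*)\geq0$ for every $l$, and
\begin{equation*}
 \sum_lg_l(f_l-f_l^*)\geq g_{l_0}(D-\bar D)\geq0.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}
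Fix $m$, and purify $\sigma^m$ to a state $\psi$ on $Q_0Q_1\cdots Q_nB$, where $Q_0$ is a finite-dimensional environment. The marginal on $B$ has rank $D$. So the support $\mathcal V$ of the marginal on $Q_0\cdots Q_n$ has dimension $D$.

Label the product basis by strings $x=(x_0,\dots,x_n)$ of nonnegative integers, with $x_i<q$ for $i\geq1$. The \emph{leading string} of a nonzero vector is the lexicographically largest string with a nonzero coefficient. By Gaussian elimination, the number of leading strings occurring in a subspace equals its dimension. Let $\mathcal L$ be the set of the $D$ leading strings of $\mathcal V$, and put
\begin{align}
 \mathcal C=\{(qx_0+x_1,\dots,qx_0+x_n)\colon x\in\mathcal L\}.
\end{align}
Then $|\mathcal C|=D$. For every $\E$ we have
\begin{align}
 \rank\sigma^m_\E&=\rank\psi_{Q_0Q_\E}\label{eq:c1}\\
 &\geq\big|\mathcal L|_{\{0\}\cup\E}\big|\label{eq:c2}\\
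 &\geq\big|\mathcal C|_\E\big|.\label{eq:c3}
\end{align}
Step \eqref{eq:c1} holds because $\psi$ is pure. For step \eqref{eq:c2}, let $v\in\mathcal V$ have leading string $x$. The partial inner product $\braket{x_S|v}$ lies in the support of $\psi_{Q_0Q_\E}$. Its leading string is $x_{\{0\}\cup\E}$, because strings that agree on $S$ are ordered by their remaining coordinates. Step \eqref{eq:c3} holds because $(qx_0+x_i)_{i\in\E}$ is a function of $x_{\{0\}\cup\E}$.

Lemma~\ref{lem:proj} now gives $\Av_\E\rank\sigma_\E^m\geq\mu(D)$ for each $m$. Averaging \eqref{eq:packing} over $\E$ yields $|\mathcal M|\,\mu(D)\leq q^tD$.\hfill\qed

\begin{remark}
Only the rank of Bob's marginal was used. Theorem~\ref{thm:converse} therefore holds for every shared pure state of Schmidt rank $D$.
\end{remark}

\section{Near-saturation of the Harmonic Bound}
\begin{theorem}\label{thm:achieve}
There is an absolute constant $C$ such that the following hold whenever $1\leq D\leq q^n$.
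\begin{enumerate}
\item[(i)] If $q\geq n^4$, then
\begin{align}
 M_q(n,d,D)\geq\frac{q^t\,G(D)}{Cn}.
\end{align}
\item[(ii)] For every $q\geq2$,
\begin{align}
 \ln\frac{q^t\,G(D)}{M_q(n,d,D)}\leq C\big(\ln (2n)+nq^{-1/9}\big).
\end{align}
\end{enumerate}
\end{theorem}
No arithmetic condition is placed on $q$. Part (i) and Theorem~\ref{thm:converse} determine the best $k$ to within $\frac14+\log_qC$ dits. Part (ii) determines it to within $o(n)$ bits whenever $n$ and $q$ both tend to infinity, however slowly $q$ grows. A small code shows the main idea.

\subsection{Example}
Let $n=d=2$, $q=6$ and $D=2$. If the ebit is always used at the same position, erasing that position leaves room for only $6$ messages. Theorem~\ref{thm:converse} allows $6\cdot\frac43=8$.

To send $8$, split each qudit as a direct sum $\mathbb C^2\oplus\mathbb C^4$. For the message $(i,x)\in[2]\times[4]$, Alice superdense-codes $x$ into the summand $\mathbb C^2$ of $Q_i$. She prepares the other qudit in the $x$-th basis state of its summand $\mathbb C^4$. Bob measures which summand the surviving qudit occupies, and this tells him $i$. He then obtains $x$ by a Bell measurement or by a basis measurement, as appropriate.

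The gain arises because a symbol that uses entanglement occupies fewer dimensions than one that does not. With many pairs there is a further difficulty. Bob must know which pair belongs to which surviving position, and this depends on the allocation at the erased positions. We therefore protect the labels of the summands by an erasure code of their own.

\subsection{The codes}
The first lemma changes the Schmidt rank exactly, with a constant amount of communication. Its matrix and its modulation are the Spectral Tetris construction of tight fusion frames by Casazza, Fickus, Mixon, Wang and Zhou \cite{CFMWZ}. We include the verification.

\begin{lemma}\label{lem:convert}
If $D\geq2D_0$, then $\Phi_D$ can be converted exactly into $\Phi_{D_0}$ by local operations and one message $s\in\mathbb Z_6$ from Alice to Bob.
\end{lemma}
\begin{proof}
Partition the Schmidt basis into blocks with sizes in $[2D_0,4D_0)$. Both parties measure the block and obtain the same result. So we may assume $\lambda=D/D_0\in[2,4)$.

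For $0\leq r\leq D_0$, write $r\lambda=n_r+x_r$ with $n_r\in\mathbb Z$ and $x_r\in[0,1)$. Then $2\leq n_r-n_{r-1}\leq4$. Let $W$ be the $D_0\times D$ matrix whose row $r$ has the entries
\begin{equation*}
 \sqrt{1-\tfrac{x_{r-1}}2},\ -\sqrt{1-\tfrac{x_{r-1}}2},\ 1,\dots,1,\ \sqrt{\tfrac{x_r}2},\ \sqrt{\tfrac{x_r}2}
\end{equation*}
in columns $n_{r-1}+1,\dots,n_r+2$, and zeros elsewhere. The run of ones may be empty. In the last row, the final two entries vanish and are omitted. The rows are orthogonal with squared norm $\lambda$, and the columns have norm $1$. Each row is supported on at most six consecutive columns, so $(W^\dagger W)_{uv}=0$ for $|u-v|\geq6$.

Let $\Omega=\mathrm{diag}(\omega,\omega^2,\dots,\omega^D)$ for a primitive sixth root of unity $\omega$, and let $K_s=W\Omega^s/\sqrt6$. Then $\sum_{s\in\mathbb Z_6}K_s^\dagger K_s=I_D$ and $K_sK_s^\dagger=\frac\lambda6I_{D_0}$. Alice performs the measurement with Kraus operators $K_s$. Every outcome leaves a maximally entangled state of rank $D_0$, which Bob brings to standard form once he knows $s$.
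\end{proof}

Let $\A(N)$ be the largest size of a classical code of length $n$ and minimum distance at least $d$ over $N$ symbols. For a balanced integer $D_0=a^{n-b}(a+1)^b$ and $\theta\in[0,1]$, put
\begin{align}
 P(\theta)&=\sum_{l\leq b}\binom nl\theta^l(1-\theta)^{n-l},\\
 w(\theta)&=\frac\theta{a+1}+\frac{1-\theta}a .
\end{align}
Both functions are nonincreasing in $\theta$. The next lemma is the main construction.

\begin{lemma}\label{lem:code}
Let $D\geq2D_0$, with $D_0=a^{n-b}(a+1)^b$ balanced. Suppose that integers $L\geq1$, $0\leq h\leq L$ and $Z\geq(a+1)^2$ satisfy
\begin{align}\label{eq:fit}
 h\Big\lceil\frac Z{a+1}\Big\rceil+(L-h)\Big\lceil\frac Za\Big\rceil\leq q .
\end{align}
Then $M_q(n,d,D)\geq\big\lfloor\tfrac16\A(L)P(h/L)\big\rfloor\,\A(Z)$.
\end{lemma}
\begin{proof}
By \eqref{eq:fit}, each qudit contains $L$ orthogonal subspaces, labeled by $\mathbb Z_L$, of which $h$ have dimension $\lceil Z/(a+1)\rceil$ and the others have dimension $\lceil Z/a\rceil$. Call the first $h$ labels \emph{narrow}. Every subspace has dimension at least $a+1$. With $\Phi_{a+1}$, any of the subspaces carries $Z$ symbols. With $\Phi_a$, any subspace whose label is not narrow does so.

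\noindent{\bf Address code:} Take a code of size $\A(L)$ and distance at least $d$ in $\mathbb Z_L^n$. Translate it by a uniformly random vector, as in the Bassalygo--Elias argument \cite{Bas}, and keep the words with at most $b$ narrow labels. Some translate leaves a code $\mathcal Y$ with $|\mathcal Y|\geq\A(L)P(h/L)$. For each $y\in\mathcal Y$, fix a set $T(y)\in\binom{[n]}b$ that contains its narrow positions, and fix a factorization $\Phi_{D_0}=\bigotimes_i\Phi_{e_i(T(y))}$. Also fix an injection $(m_1,s)\mapsto y$ from $[\lfloor|\mathcal Y|/6\rfloor]\times\mathbb Z_6$ to $\mathcal Y$.

\noindent{\bf Encoding:} A message is a pair $(m_1,z)$, where $z$ belongs to a code of size $\A(Z)$ and distance at least $d$ in $[Z]^n$. Alice performs her part of Lemma~\ref{lem:convert}, obtains $s$, and computes $y$ from $(m_1,s)$. For each $i$, she superdense-codes $z_i$ into the subspace $y_i$ of $Q_i$, using the $i$-th factor assigned to $y$.

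\noindent{\bf Decoding:} Bob measures the subspace label of each surviving qudit. The outcome $y_S$ is determined by $y$, so the encoded state is not disturbed. From $y_S$ he recovers all of $y$, and hence $m_1$, $s$ and the factorization. He now performs his part of Lemma~\ref{lem:convert}, which acts on $B$ and commutes with Alice's operations. Superdense decoding gives $z_S$, and $z_S$ determines $z$.
\end{proof}

Condition \eqref{eq:fit} permits $LZ\approx q/w(\theta)$ with $\theta=h/L$. The code therefore has about $q^tP(\theta)/w(\theta)^t$ words. A suitable $\theta$ makes this match the converse.

\begin{lemma}\label{lem:tilt}
For every balanced $D_0$ there is $\theta\in(0,1)$ with
\begin{align}
 \frac{P(\theta)}{w(\theta)^t}\geq\frac{G(D_0)}{n+1},\qquad P(\theta)\geq\frac{2^{-t}}{n+1}.
\end{align}
\end{lemma}
\begin{proof}
Fix $S$, and let $p_l=\sum_{|T|=l}\prod_{i\in S}e_i(T)^{-1}$. Then
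\begin{align}
 \sum_{l=0}^np_lx^l=\Big(\frac1a+\frac x{a+1}\Big)^t(1+x)^{n-t},
\end{align}
and $p_b=\binom nb/G(D_0)$ by \eqref{eq:harmonic}. This polynomial has only real roots, so its positive coefficients are log-concave. Choose $\theta$ with $\theta/(1-\theta)=p_b/p_{b+1}$. Then $l=b$ gives a largest term in
\begin{align}
 w(\theta)^t=\sum_{l=0}^np_l\,\theta^l(1-\theta)^{n-l}.
\end{align}
That term is at most $P(\theta)/G(D_0)$, which proves the first inequality. The second follows from $G(D_0)\geq a^t$ and $w(\theta)\geq1/(a+1)$.
\end{proof}

When $D^{1/n}$ is close to $q$, a qudit has no room for an address. Rounding the ranks costs little in this range, but the entanglement must be divided without a global message from Alice.

\begin{lemma}\label{lem:large}
If $u\geq6$ is an integer and $2n(u+1)^n\leq D\leq q^n$, then $M_q(n,d,D)\geq\A(qu)/144$.
\end{lemma}
\begin{proof}
We first write
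\begin{align}\label{eq:digits}
 D=\sum_{l=0}^{n-1}v_l\,u^{n-1-l}(u+1)^l,\qquad v_l\in\mathbb Z_{\geq u}.
\end{align}
For $l=n-1,\dots,1$ in turn, choose $v_l\in[u,2u)$ so that $D$ minus the terms chosen so far is divisible by $u^{n-l}$. This is possible because $u+1\equiv1\pmod u$. Each chosen term is at most $2(u+1)^n$. The remainder is thus a multiple of $u^{n-1}$ that is at least $2(u+1)^n$, and it defines $v_0$.

Partition the Schmidt basis according to \eqref{eq:digits}, and let both parties measure the index $l$. They then hold $n-1$ pairs of rank $u$ or $u+1\leq q$, and one pair of rank $v_l$. The former let each of the first $n-1$ positions carry $qu$ symbols. By Lemma~\ref{lem:convert}, the last pair can be converted to rank $\lfloor u/6\rfloor$. Alice sends the outcome $s$ inside $Q_n\supseteq\mathbb C^6\otimes\mathbb C^{\lfloor q/6\rfloor}$, since Bob needs $s$ only if $Q_n$ survives. The last position then carries $N'=\lfloor q/6\rfloor\lfloor u/6\rfloor\geq qu/144$ symbols. Take a largest classical code over $qu$ symbols, and keep the words whose last symbol is among the $N'$ most frequent ones.
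\end{proof}

We also need classical codes over alphabets of arbitrary size. The following lemma collects consequences of known results.

\begin{lemma}\label{lem:classical}
Let $\eta(N)=\ln(N^t/\A(N))$. Then $\eta(N)=0$ for prime powers $N\geq n$, $\eta(N)=O(nN^{-0.475})$ for all $N\geq n$, and $\eta(N)=O(nN^{-0.2375})$ for all $N\geq1$.
\end{lemma}
\begin{proof}
Reed--Solomon codes give the first claim. For $F\geq N$, a random translation gives $\A(N)\geq\A(F)(N/F)^n$, so
\begin{align}\label{eq:shrink}
 \eta(N)\leq\eta(F)+n\ln(F/N).
\end{align}
By \cite{BHP}, the least prime that is at least $x\geq1$ is $x(1+O(x^{-0.475}))$. Taking $x=N$ proves the second claim, and also the third for $N\geq n$.

For $N<n$, let $p$ be the least prime with $p\geq\sqrt N$, and let $F=p^2$. Then $\ln(F/N)=O(N^{-0.2375})$. For a prime $\ell\neq p$, the modular curve $X_0(\ell)$ has genus $g\leq(\ell+1)/12$ and at least $(p-1)(\ell+1)/12$ points over $\mathbb F_{p^2}$ \cite{Ogg,TVZ}. By Bertrand's postulate, we can choose $\ell=O(n/p)$ so that there are more than $n$ points. The algebraic-geometry code of a divisor of degree $n-d$ then gives $\A(F)\geq F^{t-g}$. Hence $\eta(F)=O(np^{-1}\ln p)$, and \eqref{eq:shrink} completes the proof.
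\end{proof}

\subsection{Proof of Theorem \ref{thm:achieve}}
Write $M=M_q(n,d,D)$. By \eqref{eq:Gprops}, $q^tG(D)\leq2q^{2t}$. Since $M\geq1$, both claims hold for bounded $q$ once $C$ is large enough; in (i), bounded $q$ forces bounded $n$. So assume that $q$ exceeds a suitable absolute constant. If $D=1$, the claims follow from $M\geq\A(q)$ and Lemma~\ref{lem:classical}.

For $D\geq2$, let $D_0=a^{n-b}(a+1)^b$ be the largest balanced integer not exceeding $D/2$. Then $D<4D_0$, and $G(D)\leq4G(D_0)$ by \eqref{eq:Gprops}. For (i), let $L$ be the power of $2$ in $[24n,48n)$. For (ii), let $L=\lfloor\sqrt q\rfloor$. We distinguish two regimes.

First, suppose $a\leq q/(8L)$. Take $\theta$ from Lemma~\ref{lem:tilt}, and set
\begin{align}
 h=\lfloor\theta L\rfloor,\qquad w'=w(h/L),\qquad Z=\Big\lfloor\frac{q-L}{Lw'}\Big\rfloor .
\end{align}
The left side of \eqref{eq:fit} is at most $LZw'+L\leq q$. Since $w'\leq1/a\leq1$, we have $Z\geq(q-2L)/(Lw')\geq a(q/L-2)$. This gives $Z\geq a(8a-2)\geq(a+1)^2$ and $Z\geq q/(2L)$. Moreover, $w'\leq(1+1/L)\,w(\theta)$ and $2L/q\leq1/4$, so
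\begin{align}\label{eq:LZ}
 (LZ)^t\geq\frac{q^t}{w(\theta)^t}\exp\Big(-\frac{4nL}q-\frac nL\Big).
\end{align}
Put $\Delta=4nL/q+n/L+\eta(L)+\eta(Z)$. If $\A(L)P(\theta)\geq6$, then
\begin{align}
 M&\geq\tfrac1{12}\A(L)\A(Z)P(\theta)\label{eq:a1}\\
 &\geq\frac{q^tP(\theta)}{12\,w(\theta)^t}\exp(-\Delta)\label{eq:a2}\\
 &\geq\frac{q^tG(D)}{48(n+1)}\exp(-\Delta).\label{eq:a3}
\end{align}
Step \eqref{eq:a1} uses Lemma~\ref{lem:code} and $P(h/L)\geq P(\theta)$. Step \eqref{eq:a2} uses \eqref{eq:LZ} and the definition of $\eta$. Step \eqref{eq:a3} uses Lemma~\ref{lem:tilt}.

In (i), we have $\eta(L)=0$, so $\A(L)P(\theta)\geq(L/2)^t/(n+1)\geq6$. Also $Z\geq q^{3/4}/96\geq n$, and Lemma~\ref{lem:classical} gives $\eta(Z)=O(1)$ because $n\leq q^{1/4}$. Thus $\Delta=O(1)$, as required.

In (ii), we have $L,Z\geq\sqrt q/2$, so $\Delta=O(nq^{-1/9})$ by Lemma~\ref{lem:classical}. It remains to treat the case $\A(L)P(\theta)<6$. There, Lemma~\ref{lem:tilt} gives $t\ln(L/2)\leq\eta(L)+\ln(6n+6)$. Hence $\ln(2q^{2t})=O(\ln(2n)+nq^{-1/9})$, and the claim follows from $M\geq1$.

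Second, suppose $a>q/(8L)$. Let $u=\lfloor(D/(2n))^{1/n}\rfloor-1$. Since $(2n)^{1/n}\leq2$, we have $u+2>a/2$. In both (i) and (ii), $q/L\geq\sqrt q/48$ is large, so $u\geq\max\{6,q/(32L)\}$. By \eqref{eq:Gprops},
\begin{align}
 G(D)\leq2D^{t/n}\leq4n(u+2)^t\leq4n\,u^t\exp(2n/u).
\end{align}
Lemma~\ref{lem:large} now yields
\begin{align}
 M\geq\frac{q^tG(D)}{576\,n}\exp\Big(-\frac{64nL}q-\eta(qu)\Big).
\end{align}
By Lemma~\ref{lem:classical}, the exponent is $O(1)$ in (i) and $O(nq^{-1/9})$ in (ii).\hfill\qed

\subsection{Asymptotic saturation with fixed entanglement}
For balanced $D$, the bound \eqref{eq:main} cannot be improved by any constant factor.

\begin{theorem}\label{thm:limit}
For fixed $n$, $d$ and balanced $D$,
\begin{align}
 \lim_{q\to\infty}M_q(n,d,D)/q^t=G(D).
\end{align}
In particular, in this limit one ebit multiplies the number of messages by exactly $2n/(n+d-1)$.
\end{theorem}
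We use Pippenger's form of the Frankl--R\"odl theorem \cite{FR,PS}. It states that for fixed $r$, an $r$-uniform hypergraph with all degrees $(1+o(1))\Lambda$ and all codegrees $o(\Lambda)$ has a matching that covers a fraction $1-o(1)$ of its vertices.

\begin{proof}
Theorem~\ref{thm:converse} gives the upper bound. For $d=1$, superdense coding attains it, so let $t<n$. Constants in this proof may depend on $n$ and $D=a^{n-b}(a+1)^b$. Put $r=\binom nt$, $u=a+1$ and $L=\lfloor q/u\rfloor$, and use the subspace $\mathbb C^L\otimes\mathbb C^u$ of each qudit.

For each $S\in\binom{[n]}t$ and $y_S\in[L]^S$, choose a color $\chi(S,y_S)\in\binom{[n]}b$ independently, with probabilities
\begin{align}
 p_S(T)=\frac{G(D)}{\binom nb}\prod_{i\in S}\frac1{e_i(T)} .
\end{align}
These sum to one by \eqref{eq:harmonic}. By symmetry, $\Pi=\prod_Sp_S(T)$ does not depend on $T$.

Define a hypergraph whose vertices are the triples $(S,y_S,z_S)$ with $z_i\in[u\,e_i(T)]$ for $i\in S$, where $T=\chi(S,y_S)$. An edge is given by a word $y\in[L]^n$ whose $r$ restrictions all have the same color $T$, together with a word $z\in\prod_i[u\,e_i(T)]$. It consists of the $r$ triples $(S,y_S,z_S)$.

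Every matching is an EACC code. To send the edge $(y,z)$, Alice puts $\ket{y_i}$ in the factor $\mathbb C^L$ of $Q_i$. She superdense-codes $z_i$ into the factor $\mathbb C^u$, using a factorization $\Phi_D=\bigotimes_i\Phi_{e_i(T)}$ that depends only on $T$. Bob reads $y_S$, looks up $T=\chi(S,y_S)$, and then reads $z_S$. He now knows one vertex of the edge, which identifies it.

For fixed $S$, $y_S$ and $T$, let $X$ count the extensions $y$ of $y_S$ with $\chi(S',y_{S'})=T$ for all $S'\neq S$. Its mean is $L^{n-t}\Pi/p_S(T)$. If $|S'\setminus S|=l\geq1$, then $X$ depends on $L^l$ colors belonging to $S'$, and each changes $X$ by at most $L^{n-t-l}$. The squares of these bounds sum to at most $rL^{2(n-t)-1}$. By the bounded differences inequality \cite{McD}, $X$ deviates from its mean by more than $L^{n-t-1/3}$ with probability at most $2\exp(-2L^{1/3}/r)$. A union bound shows that, with probability $1-o(1)$, every vertex has degree
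\begin{align}
 X\prod_{i\notin S}u\,e_i(T)=(1+o(1))\,(Lu)^{n-t}\,\Pi\binom nb\frac D{G(D)} .
\end{align}
The main term is the same for all vertices. Two distinct vertices of an edge fix at least $t+1$ coordinates of $y$, so all codegrees are $O(L^{n-t-1})$. By the law of large numbers, with probability $1-o(1)$ the number of vertices is $(1+o(1))\,r(Lu)^tG(D)$. The matching theorem therefore provides a code of size $(1-o(1))\,q^tG(D)$.

Finally, $D=2$ is balanced and $\mu(2)=1+(d-1)/n$.
\end{proof}

\section{Fixed Allocations and the Entropic Bound}
\subsection{Fixed allocations and stabilizer codes}
A code has a \emph{fixed allocation} with budget $D$ if the shared state is $\Phi_{e_1}\otimes\dots\otimes\Phi_{e_n}$ with $\prod_ie_i\leq D$, and each $Q_i$ is produced from the message and Alice's half of the $i$-th pair. This class contains the codes of \cite{PG}, and both the space-sharing codes and the separate-encoder codes of \cite{YPGJS}. When $q$ and $D$ are powers of a prime $p$, call a code \emph{Pauli-modulated} if all states $\sigma^m$ arise from one stabilizer state, pure or mixed, by Pauli operators on $Q_1\cdots Q_n$. This class contains the stabilizer codes for classical messages \cite{KHB}. The Pauli operators need not form a group.

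\begin{theorem}\label{thm:fixed}
Let $a=\lfloor D^{1/n}\rfloor$. Every code with a fixed allocation, and every Pauli-modulated code, satisfies
\begin{align}\label{eq:fixed}
 |\mathcal M|\leq q^t\max\Big\{a^t,\ \frac D{(a+1)^{d-1}}\Big\}.
\end{align}
\end{theorem}
\begin{proof}
In both cases we find positive numbers $e_1\geq\dots\geq e_n$, each an integer or less than $1$, such that
\begin{align}\label{eq:sorted}
 e_1\cdots e_n\leq D,\qquad|\mathcal M|\leq q^t\,e_d\cdots e_n .
\end{align}
This suffices. If $e_d\leq a$, then $e_d\cdots e_n\leq a^t$. Otherwise $e_1,\dots,e_{d-1}\geq a+1$, and $e_d\cdots e_n\leq D/(a+1)^{d-1}$.

For a fixed allocation, sort the ranks and erase the first $d-1$ positions, as in the separate-encoder converse of \cite{YPGJS}. Then $\rank\sigma_\E^m\geq e_1\cdots e_{d-1}$. Applying \eqref{eq:packing} with Schmidt rank $e_1\cdots e_n$ gives \eqref{eq:sorted}.

For a Pauli-modulated code and any $J\subseteq[n]$, let $f(J)$ be the base-$p$ entropy of $\sigma^m$ on $Q_{[n]\setminus J}B$. It does not depend on $m$. Marginals of stabilizer states are normalized projectors whose ranks are powers of $p$, so $f(J)$ is an integer and $p^{f(J)}$ is the rank. By strong subadditivity, $f$ is submodular. Build a chain $\emptyset=J_0\subset\dots\subset J_n=[n]$ by adding at each step a position that maximizes $f$. Submodularity makes the numbers $e_i=p^{f(J_i)-f(J_{i-1})}$ nonincreasing. Since $p^{f([n])}=D$ and $f(\emptyset)\geq0$, inequality \eqref{eq:packing} with $\E=J_{d-1}$ gives \eqref{eq:sorted}.
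\end{proof}

We can now verify the instance in the Introduction. There $D=2^{n/2}$ and $d-1=t=n/2$, so $a=1$ and $b=n/2$. (The number $c=n/(2\log_2q)$ of qudit pairs is an integer when $2\log_2q$ divides $n$.) The right side of \eqref{eq:fixed} is $q^t$, which needs no entanglement. On the other hand,
\begin{align}
 G(D)=\binom n{n/2}\Big/\sum_x\bigg(\binom{n/2}x2^{-x/2}\bigg)^2 .
\end{align}
The denominator lies between $(1+2^{-1/2})^n/(n+1)$ and $(1+2^{-1/2})^n$. The numerator lies between $2^n/(n+1)$ and $2^n$. Theorems~\ref{thm:converse} and~\ref{thm:achieve} now give \eqref{eq:half}. Thus optimal codes are exponentially larger than all the codes covered by Theorem~\ref{thm:fixed}, and exponentially smaller than \eqref{eq:entropic} allows.

\subsection{The dimension needed to approach the entropic bound}
For an integer $c\in[n]$, let
\begin{align}
 \Gamma(q)=(1+c/n)\,t-\log_qM_q(n,d,q^c).
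\end{align}
A gap of less than one dit is called dimension optimality in \cite{PG}. Let $q_0$ be the least integer such that $\Gamma(q)<1$ for all $q\geq q_0$.

\begin{theorem}\label{thm:threshold}
For every $\epsilon\in(0,\frac12]$ there is $c_0$ such that, whenever $\epsilon n\leq t\leq(1-\epsilon)n$ and $c_0\leq c\leq n/10$,
\begin{align}
 \Big(\frac{\epsilon\,c}{1600\ln c}\Big)^{n/(2c)}\leq q_0\leq\Big(\frac{5c}{\ln c}\Big)^{n/(2c)} .
\end{align}
\end{theorem}
Thus $q_0$ is exponential in $n$ for fixed $c\geq c_0$. It has order $(n/\ln n)^{1/(2\gamma)}$ for $c=\gamma n$ with fixed $\gamma\in(0,1/10]$.

\begin{proof}
Let $D=q^c$, $\xi=q^{c/n}$ and $\bar D=a^{n-b}(a+1)^b$. Put $\rho=\ln(1+1/a)$, so that $(\ln2)/a\leq\rho\leq1/a$. We first show that
\begin{align}\label{eq:gap}
 \frac{\rho^2V}4-\ln2\leq\ln\frac{D^{t/n}}{G(D)}\leq\rho^2V,
\end{align}
where $V=\frac{b(n-b)\,t(n-t)}{n^2(n-1)}$. The variable $X=|S\cap T|$ is hypergeometric with variance $V$, and \eqref{eq:harmonic} gives
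\begin{align}\label{eq:mgf}
 \bar D^{t/n}/G(\bar D)=\Av\exp\big(-\rho(X-\Av X)\big).
\end{align}
A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{VM}. Exponential tilting with a parameter of absolute value at most $\ln2$ changes a Bernoulli variance by a factor in $[\frac12,2]$. By Taylor's theorem, the logarithm of \eqref{eq:mgf} therefore lies in $[\rho^2V/4,\rho^2V]$. Passing from $\bar D$ to $D$ subtracts $(1-t/n)\ln(D/\bar D)\in[0,\ln2]$, which proves \eqref{eq:gap}.

For the upper bound, suppose $\xi^2\geq4c/\ln c$. If $c_0$ is large, then $\ln\xi\geq0.49\ln c$. Since $n/c\geq10$, it follows that $\ln q\geq0.49(n/c)\ln c\geq4\ln(n/c)+4\ln c$, so $q\geq n^4$. Using Theorem~\ref{thm:achieve}(i), $V\leq n/8$ and $\rho\leq2/\xi$, we obtain
\begin{align}
 \Gamma(q)\leq\frac{\rho^2V+\ln(Cn)}{\ln q}\leq\frac c{2\xi^2\ln\xi}+\frac{\ln(Cn)}{4\ln n}<1
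\end{align}
for large $c_0$. Hence $q_0\leq\lceil(4c/\ln c)^{n/(2c)}\rceil\leq(5c/\ln c)^{n/(2c)}$.

For the lower bound, let $a=\lfloor\sqrt{\epsilon c/(400\ln c)}\rfloor$, which is positive for large $c_0$. Consecutive values of $q^{c/n}$ differ by at most $1/10$, so some $q\geq2$ has $\xi\in[a+0.4,a+0.5]$. For this $q$, the integer $b=\lfloor n\ln(\xi/a)/\rho\rfloor$ lies in $[0.3n,0.73n]$. Hence $V\geq\epsilon n/12$. Theorem~\ref{thm:converse} and \eqref{eq:gap}, together with $\rho\geq1/(2a)$ and $\xi\leq c$, give
\begin{align}
 \Gamma(q)\geq\frac{\epsilon c}{192\,a^2\ln\xi}-1\geq\frac{400}{192}-1>1 .
\end{align}
Therefore $q_0^{2c/n}>\xi^2>a^2\geq\epsilon c/(1600\ln c)$.
\end{proof}

\begin{remark}
In the same parameter range, fixed allocations need a much larger threshold. If $\xi\in[a+0.4,a+0.5]$, then \eqref{eq:fixed} falls short of \eqref{eq:entropic} by at least $\epsilon c/(5a\ln\xi)$ dits. Their threshold is therefore at least $(\Omega(\epsilon c/\ln c))^{n/c}$, with twice the exponent of Theorem~\ref{thm:threshold}.
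\end{remark}

\section{Discussion}
For $q\geq n^4$ and $D\leq q^n$, the largest EACC code has $q^tG(D)$ messages, up to a factor $O(n)$. The entropic bound can overestimate this number exponentially, because it treats the Schmidt rank as if it could be divided evenly among the positions. Space-sharing can fall exponentially short of it, because a single erasure pattern is then worst for all messages at once. When the allocation depends on the message, each pattern is worst for only some messages, and by \eqref{eq:packing} the relevant cost is the average rank.

Several questions remain. We do not know how much of the factor $O(n)$ is necessary at polynomial $q$. For small fixed $q$, such as qubits, Theorem~\ref{thm:converse} still holds, but Theorem~\ref{thm:achieve}(ii) gives no useful lower bound. The address code of Lemma~\ref{lem:code} is obtained by averaging, and we have no efficient encoder for it. Finally, it would be interesting to find the corresponding dimension-dependent bound for quantum messages when more than half of the qudits are erased.

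\end{document}
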